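\documentclass[prb,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Exact closure of the cavity equations for the infinite-component spin glass on a Bethe lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the $m$-component spin glass on a Bethe lattice in the limit $m\to\infty$ at every positive temperature. The connectivity is at least three, and the couplings are i.i.d., symmetric and nonzero, with finite moments. The infinite hierarchy of cavity fields, anisotropies and higher terms reduces exactly to a recursion for concave functions of one variable. We prove that its largest solution gives the free energy, the inverse susceptibility matrix and the local condensate density of the random lattice. The transition is of third order, and the condensate sets in with the profile of a multiplicative cascade. The spectrum of the inverse susceptibility matrix stays fixed below the transition for $\pm J$ couplings and for no other distribution in this class.
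\end{abstract}

\maketitle

\section{Introduction}

Vector spin glasses simplify when the number $m$ of spin components tends to infinity. The fully connected model is then replica symmetric\cite{AJKT}, and it orders by a generalized Bose-Einstein condensation into many soft modes\cite{Hastings,AM}. One might expect the cavity method\cite{MP} to solve the model on a Bethe lattice just as easily. Braun and Aspelmeier\cite{BA} found an obstacle. Tracing out a spin in a field leaves its neighbour with a field, a quadratic anisotropy and terms of every higher order. They located the transition perturbatively and treated the ordered phase in a self-consistent field approximation.

The problem has since reappeared at zero temperature, where the model is a semidefinite program. Javanmard, Montanari and Ricci-Tersenghi\cite{JMR} studied its cavity equations, again with an approximate ansatz of fields. The ground state energy is known rigorously for regular graphs with couplings of constant modulus\cite{MS} and for random lifts of a fixed finite structure\cite{MOSW}, and there are bounds for Erd\H os-R\'enyi graphs\cite{FM}. These results do not describe the condensed phase when the moduli of the couplings are random, as they are for Gaussian bonds.

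In this work we ask whether the hierarchy of Ref.~\onlinecite{BA} can be closed without truncating it. It can. Of all the information in a cavity Hamiltonian, the rest of the lattice uses only one concave function on $[0,1]$, and these functions obey a closed monotone recursion. We prove that the recursion is exact for the random lattice, with no assumption of replica symmetry.

The solution has three consequences for the couplings specified in Sec.~\ref{model}. First, the critical temperature of Ref.~\onlinecite{BA} is exact. Second, the amplitudes of the order parameter and of the singular free energy, expressed through the stability parameter of the paramagnet, depend only on the connectivity. Third, the spectrum of the inverse susceptibility matrix keeps changing throughout the ordered phase unless the couplings are $\pm J$. This is contrary to the expectation, carried over in Ref.~\onlinecite{BA} from the fully connected model, that it becomes stuck at $T_c$.

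Sec.~\ref{model} defines the model. The cavity equations are closed in Sec.~\ref{cavity} and shown to be exact in Sec.~\ref{free}. Sec.~\ref{phase} treats the transition, and Sec.~\ref{bec} the condensate and the spectrum. Sec.~\ref{conclusion} concludes.

\section{Model}
\label{model}

The lattice is a uniformly random $(k+1)$-regular graph on $N$ sites, with $k\ge2$. The spins $\vec s_i\in\mathbb R^m$ have $|\vec s_i|^2=m$ and energy $-\sum_{\langle ij\rangle}J_{ij}\vec s_i\cdot\vec s_j$. \emph{Throughout, the couplings are i.i.d., symmetric and almost surely nonzero, all their moments are finite, and $T=1/\beta>0$.} This includes the Gaussian and $\pm J$ models. We write $\mathbf J$ for the matrix of couplings, $K_{ij}=\beta|J_{ij}|$ and $\kappa_i=\sum_jK_{ij}$.

For uniformly distributed spins and $m\ge N$, the matrix $X_{ij}=\vec s_i\cdot\vec s_j/m$ has a density proportional to $(\det X)^{(m-N-1)/2}$. With the normalized measure on the spheres, Laplace's method gives
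\begin{equation}
\Phi:=\lim_{m\to\infty}\frac{\ln Z_m}{m}=\max_{X\succ0,\ X_{ii}=1}\Big[\tfrac12\tr(\beta\mathbf JX)+\tfrac12\ln\det X\Big].
\label{Phi}
\end{equation}
The maximizer satisfies $(X^*)^{-1}=\Lambda^*-\beta\mathbf J$, where $\Lambda^*$ is diagonal with $0<\lambda_i^*=1+\beta\sum_jJ_{ij}X^*_{ij}\le1+\kappa_i$. The inverse susceptibility matrix is $T\Lambda^*-\mathbf J$.

For diagonal $\Lambda$ with $\Lambda-\beta\mathbf J\succ0$ let
\[
\mathcal D(\Lambda)=\tfrac12\sum_i(\lambda_i-1)-\tfrac12\ln\det(\Lambda-\beta\mathbf J).
\]
This function is stationary at $\Lambda^*$, with value $\Phi$. Its second derivative in a diagonal direction $\Delta$ is $\frac12\tr(\Gamma\Delta\Gamma\Delta)$, where $\Gamma=(\Lambda-\beta\mathbf J)^{-1}\succeq\diag(\lambda_i+\kappa_i)^{-1}$. Hence
\begin{equation}
\mathcal D(\Lambda)-\Phi\ge\frac14\sum_i\Big(\frac{\lambda_i-\lambda_i^*}{\lambda_i+\lambda_i^*+\kappa_i}\Big)^2 .
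\label{dual}
\end{equation}

A single spin in a field of reduced strength $a$ is described by
\[
\chi(a)=\frac2{1+\sqrt{1+4a^2}},\qquad r(a)=a\chi(a),\qquad \varphi(a)=\max_{|c|<1}\big[ac+\tfrac12\ln(1-c^2)\big].
\]
One has $\varphi'=r$, $r/(1-r^2)=a$ and $\chi+a^2\chi^2=1$. The paramagnetic value of $\Phi/N$ and the stability parameter are
\[
p_0=\tfrac{k+1}2\,\E\varphi(K),\qquad \tau=k\,\E\,r(K)^2-1 .
\]
As $\beta$ grows, $\tau$ increases from $-1$ to $k-1$. Its zero defines $T_c$, the temperature of the linear instability found in Ref.~\onlinecite{BA}.

\section{Closing the cavity equations}
\label{cavity}

In this section we work on the infinite $(k+1)$-regular tree, where the signs of the couplings can be gauged away. Let $\Omega$ be a finite subtree. We fix the spins outside $\Omega$ in mutually orthogonal directions, which is what independent random directions become as $m\to\infty$. For later use we also add a field $h\ge0$ at every site, each in a new orthogonal direction.

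Site $i\in\Omega$ then feels a field $h_i\vec e_i$, where the $\vec e_i$ are orthonormal and $h_i^2=h^2+\sum_{l\notin\Omega}K_{il}^2$. As in Eq.~\eqref{Phi}, the unit vectors $\vec t_i=\vec s_i/\sqrt m$ maximize
\[
\mathcal L=\sum_{\langle ij\rangle\subset\Omega}K_{ij}\,\vec t_i\cdot\vec t_j+\sum_ih_i\,\vec t_i\cdot\vec e_i+\tfrac12\ln\det\operatorname{Gram}(\vec e,\vec t\,).
\]
We write $M_{ia}=\vec t_i\cdot\vec e_a$, so that $|M_i|^2$ is the local Edwards-Anderson parameter.

\subsection{Reduction to one variable}

For $0\le x<1$ and $0\le y\le1$ put
\[
b_K(x,y)=K\sqrt{xy}+\tfrac12\ln(1-x)+\varphi\big(K\sqrt{(1-x)(1-y)}\big).
\]
The closed cavity equations, for functions on $[0,1]$, are
\begin{align}
G_{i\to j}(y)&=\max_x\big[F_{i\to j}(x)+b_{K_{ij}}(x,y)\big],\label{G}\\
F_{i\to j}(x)&=\max\Big\{h\sqrt z+\sum_{l\in\partial i\setminus j}G_{l\to i}(y_l)\ :\ z,y_l\ge0,\ z+\sum_ly_l=x\Big\}.\label{F}
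\end{align}
The boundary condition is $G_{l\to i}(y)=K_{il}\sqrt y$ for $l\notin\Omega$. We define $F_i$ as in Eq.~\eqref{F} but with all $k+1$ neighbours, and set
\begin{equation}
q_i=\operatorname*{arg\,max}_x\big[F_i(x)+\tfrac12\ln(1-x)\big].
\label{q}
\end{equation}
We write $F\preccurlyeq\tilde F$ if $\tilde F-F$ is nondecreasing.

\begin{theorem}\label{closure}
(a) All these functions are concave. For each $o\in\Omega$, the maximum of $\mathcal L$ subject to $|M_o|^2=x$ is $F_o(x)+\frac12\ln(1-x)$. In particular $|M_o|^2=q_o$ at the maximum of $\mathcal L$.

(b) Normalize the functions to vanish at $0$. As $\Omega$ exhausts the tree they decrease uniformly to a solution of Eqs.~\eqref{G} and \eqref{F}, up to additive constants. It is the largest concave solution in the order $\preccurlyeq$. The $q_i$ converge as well, and all the limits are continuous as $h\downarrow0$.
\end{theorem}

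\begin{proof}
(a) The function $b_K$ is jointly concave, because
\[
\tfrac12\ln u+\varphi(K\sqrt{uv})=\max_t\big[Kt+\tfrac12\ln(u-t^2/v)\big]
\]
and $t^2/v$ is convex. Both steps of the recursion therefore preserve concavity. By Cauchy-Schwarz, the field and the boundary terms in Eq.~\eqref{F} combine into the single term $h_i\sqrt z$.

Root $\Omega$ at $o$. Let $V_i$ be the span of the $\vec e_a$ in the branch that starts at $i$, and let $p$ be the parent of $i$. Let $x_i$ and $y_i$ be the squared lengths of the projections of $\vec t_i$ and $\vec t_p$ on $V_i$. Let $c_i$ be the cosine of the angle between their components orthogonal to $V_i$, and let $z_i=(\vec t_i\cdot\vec e_i)^2$. Then
\[
x_i=z_i+\sum_{l\text{ child of }i}y_l,\qquad \vec t_i\cdot\vec t_p\le\sqrt{x_iy_i}+c_i\sqrt{(1-x_i)(1-y_i)} .
\]
Evaluate the determinant by the Gram-Schmidt procedure, taking the $\vec e_a$ first and parents before children. The root contributes $1-x_o$. Any other site contributes at most the squared distance of $\vec t_i$ from $V_i+\mathbb R\vec t_p$, which is $(1-x_i)(1-c_i^2)$. Maximizing over the $c_i$ gives
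\begin{equation}
\mathcal L\le\tfrac12\ln(1-x_o)+\sum_ih_i\sqrt{z_i}+\sum_{i\ne o}b_{K_{ip}}(x_i,y_i).
\label{scalar}
\end{equation}

Equality can be attained for any $z_i,y_i\ge0$ with all $x_i<1$. Starting from the leaves, choose unit vectors $\vec n_i\in V_i$ with $\sqrt{x_i}\,\vec n_i=\sqrt{z_i}\,\vec e_i+\sum_l\sqrt{y_l}\,\vec n_l$. Then, starting from the root, set
\[
\vec t_i=\sqrt{x_i}\,\vec n_i+\sqrt{1-x_i}\,\Big(c_i\vec v_i+\sqrt{1-c_i^2}\,\vec f_i\Big).
\]
Here $\vec v_i$ is the normalized component of $\vec t_p$ orthogonal to $V_i$, $\vec f_i$ is a new orthogonal unit vector, $c_i$ is optimal, and $c_o=0$. Eqs.~\eqref{G} and \eqref{F} maximize the right side of Eq.~\eqref{scalar} one generation at a time, which proves (a).

(b) We use a standard comparison argument\cite{Topkis}. Suppose that $c(x',y')+c(x,y)\ge c(x,y')+c(x',y)$ whenever $x\le x'$ and $y\le y'$. Then the map $F\mapsto G=\max_x[F(x)+c(x,\cdot)]$ preserves $\preccurlyeq$. To see this, take $F\preccurlyeq\tilde F$ and $y<y'$, and take maximizers for $\tilde G(y)$ and for $G(y')$. Using the larger as a trial point for $\tilde G(y')$ and the smaller for $G(y)$ gives $\tilde G(y')+G(y)\ge\tilde G(y)+G(y')$.

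The hypothesis holds for $c=b_K$, whose mixed derivative is positive because $ar(a)$ increases. It also holds for $c(x,y)=g(y-x)$ with $g$ concave and equal to $-\infty$ at negative arguments. So both steps of the recursion are monotone in each input, and in $h$.

For every $x$, the function $b_K(x,y)-K\sqrt y$ is nonincreasing in $y$. Hence $G\preccurlyeq K\sqrt y$ for any input $F$. It follows that enlarging $\Omega$ lowers all the functions, and that every concave solution lies below them.

Next, $\max_xb_K(x,y)=\varphi(K)$ for all $y$. Indeed, this is the maximum over unit vectors $\vec t$ of $K\vec t\cdot\vec t_p+\ln\operatorname{dist}(\vec t,V_i+\mathbb R\vec t_p)$, and the best projection of $\vec t$ on that space is parallel to $\vec t_p$. So $F=0$ is mapped to a constant, and by induction $0\preccurlyeq G\preccurlyeq K\sqrt y$.

The normalized functions are thus equicontinuous, and they decrease both as $\Omega$ grows and as $h\downarrow0$. The two limits are uniform and commute. The maximizer in Eq.~\eqref{q} is unique, so it converges too.
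\end{proof}

The functions entering a site from different branches are independent. At $h=0$, Eqs.~\eqref{G} and \eqref{F} are therefore a fixed point equation for the distribution of one concave function, and part (b) shows how to solve it by iteration.

\subsection{Local observables}

The other observables can be expressed through the $q_i$. We first recall some linear algebra. For bond weights $a_{ij}\in(-1,1)$ on a finite graph, define the Bethe Hessian $\mathsf H(a)$ and the nonbacktracking matrix $B(a)$ by
\[
(\mathsf H(a)v)_i=v_i-\sum_{j\in\partial i}a_{ij}\frac{v_j-a_{ij}v_i}{1-a_{ij}^2},\qquad (B(a)n)_{i\to j}=\sum_{l\in\partial i\setminus j}a_{il}n_{l\to i}.
\]
If $n_{i\to j}=f_i+(Bn)_{i\to j}$ and $v_i=f_i+\sum_la_{il}n_{l\to i}$, then $v_i=n_{i\to j}+a_{ij}n_{j\to i}$, and hence $\mathsf H(a)v=f$. When $B(a)$ has spectral radius less than one, as on a finite tree, this gives
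\begin{equation}
\mathsf H(a)^{-1}_{ij}=\sum_{\gamma:\,i\to j}\ \prod_{e\in\gamma}a_e ,
\label{walk}
\end{equation}
where the sum runs over nonbacktracking walks.

Given any numbers $u_i\in(0,1]$, define $Q_i=1/u_i-1$ and
\begin{equation}
\begin{aligned}
\rho_{ij}&=r\big(K_{ij}\sqrt{u_iu_j}\big),&\qquad \lambda_i&=\frac1{u_i}\Big(1+\sum_j\frac{\rho_{ij}^2}{1-\rho_{ij}^2}\Big),\\
w_{i\to j}&=\frac{Q_i-\rho_{ij}^2Q_j}{1-\rho_{ij}^4},& \varepsilon_i&=Q_i-\sum_j\rho_{ij}^2w_{j\to i}=(\mathsf H(\rho^2)Q)_i .
\end{aligned}
\label{defs}
\end{equation}
Let $U=\diag(u_i)$, and let $\hat\rho_{ij}$ be $\rho_{ij}$ with the sign of $J_{ij}$. The definitions imply
\begin{gather}
\Lambda-\beta\mathbf J=U^{-1/2}\mathsf H(\hat\rho)U^{-1/2},\label{factor}\\
w_{i\to j}=Q_i-\rho_{ij}^2w_{j\to i}=\varepsilon_i+\sum_{l\ne j}\rho_{il}^2w_{l\to i}.\label{w}
\end{gather}

\begin{lemma}\label{local}
Let $u_i=1-q_i$ come from the largest solution on the infinite tree. Then
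\[
\varepsilon_i=h^2u_i,\qquad w_{i\to j}\ge h^2u_i,\qquad 1/u_i\le\lambda_i\le1+h+\kappa_i .
\]
For $h=0$ one also has $\lambda_i=1+\sum_jK_{ij}X_{ij}$, where
\begin{equation}
X_{ij}=r\Big(\frac{K_{ij}}{1+\Theta_{ij}}\Big),\qquad \Theta_{ij}=\frac{(1-\rho_{ij}^2)\,w_{i\to j}w_{j\to i}}{1+w_{i\to j}+w_{j\to i}} .
\label{X}
\end{equation}
\end{lemma}

\begin{proof}
On $\Omega$ write $\vec t_i\cdot\vec t_j=X_{ij}=\Gamma_{ij}+M_i\cdot M_j$. The Gram determinant is $\det\Gamma$, and $\Gamma_{ii}=u_i$ at the maximum. The Lagrange conditions are $\Gamma^{-1}=\Lambda-K$ and $M_{ia}=\Gamma_{ia}h_a$, for some diagonal $\Lambda$.

Thus $\Gamma$ is the covariance of a Gaussian Markov field on a tree, and its correlation coefficients multiply along paths. By Eq.~\eqref{walk} the inverse of the correlation matrix is $\mathsf H(\rho)$, with $\rho$ the neighbour correlations. Comparing entries shows that $\rho$ and $\lambda$ are given by Eq.~\eqref{defs}.

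Next, $Q_i=|M_i|^2/u_i=\sum_ah_a^2u_a\prod\rho_e^2$, with the product along the path from $i$ to $a$. By Eqs.~\eqref{walk} and \eqref{w}, $\varepsilon_i=h_i^2u_i$, and $w_{i\to j}$ is the part of this sum on the side of $i$. In the same way
\[
X_{ij}=\rho_{ij}\sqrt{u_iu_j}\,(1+w_{i\to j}+w_{j\to i}).
\]
The diagonal of $(\Lambda-K)X$ gives $\lambda_i=1+\sum_jK_{ij}X_{ij}+h_iM_{ii}\le1+h+\kappa_i$. This bounds $u_i$ from below, so all these relations survive as $\Omega$ grows.

Finally, with $w=w_{i\to j}$, $w'=w_{j\to i}$ and $v=w+w'$, Eq.~\eqref{w} gives
\[
(u_iu_j)^{-1}=(1+v)(1+\rho^2v)+(1-\rho^2)^2ww' .
\]
Hence $X_{ij}/(1-X_{ij}^2)=K_{ij}/(1+\Theta_{ij})$, which is Eq.~\eqref{X}.
\end{proof}

\section{Free energy of the random lattice}
\label{free}

A tree has no frustration, and a finite fraction of its sites lie on the boundary. It therefore has to be shown that our boundary condition represents the loops of the random lattice correctly. From now on, quantities on the tree refer to the largest solution at $h=0$ unless stated otherwise, and $o$ is a fixed site.

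\begin{theorem}\label{exact}
As $N\to\infty$, $\Phi/N$ converges in probability to
\begin{equation}
p=\E\Big[\tfrac12(\lambda_o-1+\ln u_o)+\tfrac14\sum_{j\in\partial o}\ln(1-\rho_{oj}^2)\Big].
\label{p}
\end{equation}
The empirical distribution of the neighbourhoods of any fixed radius, marked with $|J_{ij}|$ and $\lambda_i^*$, converges in probability to their distribution on the tree, marked with $|J_{ij}|$ and $\lambda_i$. This holds jointly for any finite set of temperatures.
\end{theorem}

The free energy per spin and component is $-Tp$. We prove the theorem by turning an approximate cavity solution into matching upper and lower bounds. A Bethe Hessian with constant weights was used for an upper bound in Ref.~\onlinecite{FM}.

\subsection{Bounds from an approximate solution}

We need two published results. The weighted Ihara-Bass formula\cite{WF} states that
\[
\det(1-B(a))=\det\mathsf H(a)\prod_e(1-a_e^2).
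\]
The Moore bound\cite{AHL} implies that a graph of average degree $\bar d\ge2$ and girth greater than $2R$ has at least $(\bar d-1)^R$ vertices. The counting of walks below adapts the method of Ref.~\onlinecite{MOP} to unequal weights. Let $R=\lfloor\sqrt{\ln N}\rfloor$.

\begin{lemma}\label{bounds}
Fix $C$. Consider graphs with at most $N$ sites, degrees at most $k+1$ and girth greater than $2R$, with given $K_{ij}\le C$ and independent uniform signs. Let $u_i\in[1/C,1]$ be such that all $w_{i\to j}\ge0$ and all $\varepsilon_i\ge1/C$. Then, with probability tending to one, $\Lambda-\beta\mathbf J\succ0$ and
\begin{gather}
\mathcal D(\Lambda)=\tfrac12\sum_i(\lambda_i-1+\ln u_i)+\tfrac12\sum_e\ln(1-\rho_e^2)+o(N),\label{Dval}\\
0\le\mathcal D(\Lambda)-\Phi\le\tfrac12\sum_i\varepsilon_i+o(N).\label{gap}
\end{gather}
\end{lemma}

\begin{proof}
By Eq.~\eqref{w}, $1/C\le w_{i\to j}\le C$. There is thus a constant $\theta<1$ with $\rho_e^2\le\theta$ and $\sum_{l\ne j}\rho_{il}^2w_{l\to i}\le\theta w_{i\to j}$. Iterating, the nonbacktracking walks of length $t$ from any site satisfy
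\begin{equation}
\sum_\gamma\prod_{e\in\gamma}(\rho_e^2/\theta)\le C'.
\label{sub}
\end{equation}

\emph{Powers of $B=B(\hat\rho)$.} Let $\ell=\lfloor\ln^2N\rfloor$ and $R\le n\le2\ell$, so that $\ln n=O(\ln R)$. The mean squared Hilbert-Schmidt norm satisfies $\E\|B^n\|_2^2\le(k+1)\sum_iP_i$. Here $P_i$ is the total $\rho$-weight of the pairs of nonbacktracking walks of length $n$ from $i$ which together use every bond an even number of times.

The union of such a pair is a connected graph $A$ with at most $n$ bonds, and with at most two leaves other than $i$. The weight of the pair is at most $\theta^n\prod_{e\in A}(\rho_e^2/\theta)$. Because of the girth, a walk is determined by its endpoint and its positions at multiples of $R$. So at most $(n+1)^{2\lceil n/R\rceil}=e^{o(n)}$ pairs have the same union.

By the Moore bound $A$ has average degree at most $2+O(\ln R/R)$, and hence cycle rank $c=O(n\ln R/R)$. Build $A$ from $i$ by repeatedly starting at a visited site and following unused bonds until this is no longer possible. Each such trail ends at a leaf or closes a cycle, so there are at most $c+2$ trails. Summing over the starting point, the length and the course of a trail costs at most $C'n(n+1)$, by Eq.~\eqref{sub}. Therefore
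\[
\sum_A\prod_{e\in A}(\rho_e^2/\theta)\le\exp O(n\ln^2R/R)=e^{o(n)} .
\]
For large $N$ we obtain $\E\|B^n\|_2^2\le N\theta^{n/2}$. By Markov's inequality, with probability tending to one,
\begin{equation}
\|B^\ell\|\le\tfrac12,\qquad \sum_{n\ge R}\|B^n\|_2\le2\sum_{n=R}^{R+\ell-1}\|B^n\|_2=o(\sqrt N).
\label{tail}
\end{equation}

\emph{Upper bound.} The spectral radius of $B$ is now less than one. By the Ihara-Bass formula $\mathsf H(t\hat\rho)$ is invertible for $0\le t\le1$. It is positive definite because $\mathsf H(0)=1$. Since $\tr B^n=0$ for $1\le n\le2R$, Eq.~\eqref{tail} gives $\ln\det(1-B)=-\sum_n\tr B^n/n=o(N)$. Eqs.~\eqref{factor} and \eqref{dual} now give Eq.~\eqref{Dval} and the left half of Eq.~\eqref{gap}.

\emph{Lower bound.} Let $\Gamma=(\Lambda-\beta\mathbf J)^{-1}$ and take the trial matrix
\[
X=\Gamma+\Gamma\diag(\varepsilon_i/u_i)\,\Gamma .
\]
In Eq.~\eqref{walk} for $\mathsf H(\hat\rho)^{-1}$, the walks longer than $R$ contribute a matrix of Hilbert-Schmidt norm $o(\sqrt N)$. The remaining walks from a site $i$ have distinct endpoints. By Eqs.~\eqref{w} and \eqref{sub}, their squared weights, each multiplied by $\varepsilon$ at its endpoint, sum to $Q_i-O(\theta^R)$. Since $u_i(1+Q_i)=1$, Cauchy-Schwarz gives
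\[
\sum_i|\Gamma_{ii}-u_i|=o(N),\qquad\sum_i|X_{ii}-1|=o(N).
\]
Moreover $\det X\ge\det\Gamma$, and
\[
\tr(\beta\mathbf JX)=\tr(\Lambda X)-\tr(\Gamma^{-1}X)=\sum_i(\lambda_i-1-\varepsilon_i)+o(N).
\]
Rescaling $X$ to unit diagonal changes $X_{ij}$ by at most $|X_{ii}-1|+|X_{jj}-1|$, and lowers $\ln\det X$ by at most $\sum_i|X_{ii}-1|$. Inserting the rescaled matrix in Eq.~\eqref{Phi} proves Eq.~\eqref{gap}.
\end{proof}

\subsection{Thermodynamic limit}

\begin{proof}[Proof of Theorem \ref{exact}]
Fix $h>0$, $C$ and $L$. On the random lattice compute $u_i$ from Eqs.~\eqref{G}--\eqref{q} with field $h$, taking for $\Omega$ the ball of radius $L$ around $i$, whenever the ball of radius $L+1$ is a tree. This is a continuous function of finitely many moduli $|J_e|$.

Call $i$ good if its ball of radius $R$ is a tree, $\kappa_i\le C$, $h^2u_i/2\le\varepsilon_i\le2h^2$, and $w_{i\to j},w_{j\to i}\ge0$ for all its neighbours $j$. We take the limits $N\to\infty$, $L\to\infty$, $C\to\infty$ and $h\to0$, in this order. By local convergence to the tree, Theorem~\ref{closure} and Lemma~\ref{local}, the fraction of bad sites tends to zero. So does $N^{-1}\sum\kappa_i$, summed over the bad sites and their neighbours.

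Delete the bad sites, keep the $u_i$, and mark quantities on the remaining graph with a prime. Deleting neighbours can only increase $\varepsilon_i$, and $\varepsilon_i'\le Q_i\le h+\kappa_i$. The signs have not been used, so Lemma~\ref{bounds} applies with a constant depending on $C$ and $h$. In our limit $N^{-1}\sum\varepsilon_i'\to0$. Also
\[
0\le\Phi-\Phi'\le\sum_{i\text{ bad}}\kappa_i ,
\]
by Eq.~\eqref{Phi} and Fischer's determinant inequality. The terms of Eq.~\eqref{Dval} belonging to site $i$ are bounded by a multiple of $1+h+\kappa_i$. Dominated convergence gives Eq.~\eqref{p}.

For the multipliers, set $\tilde\lambda_i=\lambda_i'+\sum_{j\text{ bad}}K_{ij}$ on good sites and $\tilde\lambda_i=1+\kappa_i$ on bad ones. Then $\tilde\Lambda-\beta\mathbf J\succeq(\Lambda'-\beta\mathbf J')\oplus1$, so that
\[
\mathcal D(\tilde\Lambda)\le\mathcal D'(\Lambda')+\sum_{i\text{ bad}}\kappa_i .
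\]
Thus $(\mathcal D(\tilde\Lambda)-\Phi)/N\to0$. By Eq.~\eqref{dual}, $\lambda_i^*-\tilde\lambda_i\to0$ in probability at a uniformly chosen site. Outside a vanishing fraction of sites, $\tilde\lambda_i$ is a continuous local function of the moduli, and on the tree this function converges to $\lambda_i$. This proves the second statement, also jointly in the temperature.
\end{proof}

\section{Calculation of the phase transition}
\label{phase}

Let $r_c=r(|J|/T_c)$ on each bond, so that $k\E r_c^2=1$ and $k\E r_c^4<1$. Sum $\prod r_c^2$ over the paths of length $n$ which lead from $i$ away from $j$. This is the martingale of a multiplicative cascade\cite{KP}. It converges in $L^2$ to a limit $W_{i\to j}$ with
\begin{equation}
W_{i\to j}=\sum_{l\ne j}r_{c,il}^2W_{l\to i},\qquad\E W=1,\qquad\E W^2=\frac{k-1}{k(1-k\E r_c^4)} .
\label{W}
\end{equation}

\begin{theorem}\label{critical}
For $T\ge T_c$ all $q_i$ vanish and $p=p_0$. For $T<T_c$ all $q_i$ and $w_{i\to j}$ are almost surely positive, and $p<p_0$. As $T\uparrow T_c$,
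\begin{gather}
\frac{q_o}{\tau}\longrightarrow\frac k{2(k-1)}\sum_{j\in\partial o}r_{c,oj}^2W_{j\to o}\quad\text{in }L^2,\label{profile}\\
\E q_o\sim\frac{k+1}{2(k-1)}\,\tau,\qquad p_0-p\sim\frac{k(k+1)}{48(k-1)^2}\,\tau^3 .\label{amplitudes}
\end{gather}
\end{theorem}

The proof occupies the rest of this section. We abbreviate $r=r(K)$.

\subsection{Effective fields and the critical temperature}

The quantity $Y_{i\to j}=w_{i\to j}/u_i$ plays the role of a squared cavity field. For a bond $(l,i)$ put
\[
g=u_l(1-\rho^2),\qquad S=\frac{1+\rho^2}{1-\rho^2}=\sqrt{1+4K^2u_iu_l}.
\]
Then $K^2g^2=\rho^2u_l/u_i$, and the definition of $w_{l\to i}$ becomes $g+g^2(K^2+SY_{l\to i})=1$. So $g=\chi(\sqrt{K^2+SY_{l\to i}})$, and Eq.~\eqref{w} reads
\begin{equation}
Y_{i\to j}=\sum_{l\ne j}\psi(Y_{l\to i};K_{il},S_{il}),\qquad \psi(Y;K,S)=K^2Y\chi\big(\sqrt{K^2+SY}\big)^2 .
\label{Y}
\end{equation}
This also holds on a finite $\Omega$, with the summand $K_{il}^2$ for $l\notin\Omega$. Likewise $q_i=u_i^2\sum_{l\in\partial i}\psi$.

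Eq.~\eqref{Y} shows what the approximation of Ref.~\onlinecite{BA} leaves out. For orthogonal fields, their self-consistent equation is Eq.~\eqref{Y} with $S=1+2K^2gu_i$, but with $u_i$ replaced by $\chi(\sqrt{Y_{i\to j}})$. The true $u_i$ also depends on the lattice beyond $j$.

We have $1\le S\le\bar S:=\sqrt{1+4K^2}$. The function $\psi$ increases with $Y$, decreases with $S$, is at most $K^2$, and is less than $r^2Y$ for $Y>0$. Taylor's formula with $d\chi/d(a^2)=-\chi^2/\sqrt{1+4a^2}$ gives
\begin{equation}
0\le\psi(Y;K,S)-r^2Y+2r^2(1-r^2)\frac S{\bar S}\,Y^2\le5Y^3 .
\label{taylor}
\end{equation}
Let $Y^+$ and $Y^-$ be the decreasing limits of the recursion \eqref{Y} with $S=1$ and with $S=\bar S$, started from the same boundary terms. Then $Y^-\le Y\le Y^+$. Unlike $Y$, these two variables depend only on the couplings in their own branch.

If $\tau\le0$, then $\E Y^+<(1+\tau)\E Y^+$ unless $Y^+=0$. Hence $Y=0$ and $q=0$, and Eq.~\eqref{p} reduces to $p_0$.

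If $\tau>0$, let $\theta=\E r^4/\E r^2<1$ and $C=2/(1-\theta)$, and let $\eta>0$ be small. Suppose that $Z\ge0$ has $\E Z=\eta$ and $\E Z^2\le C\eta^2$. From $k$ independent copies form $Z'=t\sum_l\psi(Z_l;K_l,\bar S_l)$, choosing $t$ so that $\E Z'=\eta$. By Eq.~\eqref{taylor}, $t\le[(1+\tau)(1-2C\eta)]^{-1}\le1$, and
\[
\E Z'^2\le\eta^2+t^2k\,\E r^4\,C\eta^2\le\eta^2+\frac{\theta C\eta^2}{1-2C\eta}\le C\eta^2 .
\]
Starting from the constant $\eta$, this step can be repeated indefinitely. The resulting variables stay below the iterates that define $Y^-$, so $\E Y^-\ge\eta$. The probability $\pi$ that $Y^-=0$ satisfies $\pi=\pi^k$ and $\pi<1$, hence $\pi=0$. Thus all $w$ and $q$ are positive.

On the finite lattice $\beta\,d\Phi/d\beta=\frac12\sum_i(\lambda_i^*-1)$. Theorem~\ref{exact}, Lemma~\ref{local} and dominated convergence give
\begin{equation}
p_0-p=\frac{k+1}2\int_0^\beta\frac{d\beta'}{\beta'}\ \E\,K\Big[r(K)-r\Big(\frac K{1+\Theta}\Big)\Big],
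\label{energy}
\end{equation}
with the integrand evaluated at $\beta'$. It is positive for $\beta'>1/T_c$, so $p<p_0$ below $T_c$.

\subsection{Critical behaviour}

Now let $\tau\downarrow0$, so that $k\E r^4$ stays below a constant less than one. For $Z=Y^\pm$ we have $Z_{i\to j}\le\sum_lr_{il}^2Z_{l\to i}$, and all moments are finite. Expanding the $n$th power, induction on $n$ gives $\E Z^n\le C_n(\E Z)^n$.

The mean $\E Y^+$ is an infimum of continuous functions of $\beta$ and vanishes at $T_c$, so it tends to zero. By Eq.~\eqref{taylor}, $\tau\E Z=k\E(r^2Z-\psi)$ then lies between two positive constant multiples of $(\E Z)^2$. Therefore
\begin{equation}
\E Y^-\ge c\tau,\qquad\|Y^+\|_n=O(\tau)\quad\text{for every }n.
\label{moments}
\end{equation}

We need a sharper upper bound than $Y^+$. From $u_l=g+K^2g^2u_i$ and $g\le\chi(K)=1-r^2$ we get
\[
q_l=g^2SY_{l\to i}+K^2g^2q_i\le2(1-r^2)Y_{l\to i}+r^2q_i .
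\]
Fix $\delta\in(0,1)$. If $q_i\le\delta$ and $Y^+_{l\to i}\le\delta/2$, then $q_l\le\delta$, and so $S_{il}\ge S^\delta:=\max(1,(1-\delta)\bar S)$.

Consider the recursion whose $l$th summand is $\psi(Y^\delta_{l\to i};K,S^\delta)$ if $Y^+_{l\to i}\le\delta/2$, and $\psi(Y^+_{l\to i};K,1)$ otherwise. Iterated from $Y^+$, it decreases to a solution $Y^\delta$ which depends only on its own branch. Induction over the iterations shows that $Y^-\le Y^\delta\le Y^+$, and that $Y_{i\to j}\le Y^\delta_{i\to j}$ whenever $q_i\le\delta$.

By Eq.~\eqref{taylor}, both $Z=Y^-$ and $Z=Y^\delta$ satisfy
\begin{equation}
Z_{i\to j}=\sum_{l\ne j}\Big[r^2Z_{l\to i}-2\gamma r^2(1-r^2)Z_{l\to i}^2+O_\delta\big((Y^+_{l\to i})^3\big)\Big].
\label{Z}
\end{equation}
Here $\gamma=1$ for $Y^-$, and $\gamma=S^\delta/\bar S\in[1-\delta,1]$ for $Y^\delta$. Note that $r^2-r_c^2=O(\tau)$ uniformly in the coupling.

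The variables $V=Z-(\E Z)W$ are centred, and independent in different branches. Subtracting $\E Z$ times Eq.~\eqref{W} from Eq.~\eqref{Z} gives
\[
\|V\|_2\le\sqrt{k\E r_c^4}\,\|V\|_2+O_\delta(\tau^2),
\]
so $\|V\|_2=O_\delta(\tau^2)$. The mean of Eq.~\eqref{Z} is then
\[
\tau\,\E Z=2k\,\E[\gamma r_c^2(1-r_c^2)]\ \E W^2\,(\E Z)^2+O_\delta(\tau^3).
\]
For $\gamma=1$, Eq.~\eqref{W} shows that the coefficient of $(\E Z)^2$ is $2(k-1)/k$. The distribution of the couplings has dropped out.

Put $\alpha=k/(2(k-1))$. Since $\E Z\ge c\tau$, we conclude that $Y^-/\tau\to\alpha W$ in $L^2$ and that $\limsup\E Y^\delta/\tau\le\alpha/(1-\delta)$. Moreover
\[
0\le Y-Y^-\le Y^\delta-Y^-+Y^+\mathbf 1_{q_i>\delta},\qquad q_i\le\sum_lY^+_{l\to i}.
\]
As $\delta$ is arbitrary, $Y/\tau\to\alpha W$ in $L^1$, and by Eq.~\eqref{moments} in every $L^n$. The same holds for $w=uY$. This proves Eq.~\eqref{profile}, whose mean is the first half of Eq.~\eqref{amplitudes}.

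The quantity averaged in Eq.~\eqref{energy} is at most $K\Theta$. After division by $\tau^2$ it is thus uniformly integrable. Since $K^2r'(K)=r^2/(1+r^2)$, and $W_{i\to j}$, $W_{j\to i}$ and $J_{ij}$ are independent, its mean is asymptotic to $\alpha^2\tau^2I$ with $I=\E[r_c^2(1-r_c^2)/(1+r_c^2)]$. On the other hand $\beta\,d\tau/d\beta\to2kI$. Integration gives $p_0-p\sim(k+1)\alpha^2\tau^3/(12k)$, which completes the proof of Theorem~\ref{critical}.

\section{Condensate and inverse susceptibility}
\label{bec}

\subsection{Local condensate density}

On the random lattice all magnetizations vanish by symmetry, and the condensate has to be defined through the spectrum. We have $1=X^*_{ii}=(\Lambda^*-\beta\mathbf J)^{-1}_{ii}$. For $z>0$, the part of this sum rule carried by modes with eigenvalues below about $z$ is
\[
q_i^*(z)=1-(\Lambda^*-\beta\mathbf J+z)^{-1}_{ii}.
\]

\begin{theorem}\label{condensate}
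As $N\to\infty$ and then $z\downarrow0$, the empirical distribution of the $q_i^*(z)$ converges in probability to the distribution of $q_o$. In particular, the condensate fraction is $\E q_o$, and it is positive exactly for $T<T_c$.
\end{theorem}

\begin{proof}
On the tree, the bonds above a sufficiently high threshold form finite clusters. So $\Lambda-K$ is a direct sum of finite matrices plus a bounded operator, and the finitely supported vectors are a core for it. Convergence of self-adjoint operators on a common core implies strong convergence of their resolvents\cite{RS}. As in Ref.~\onlinecite{BL}, Theorem~\ref{exact} therefore shows that the eigenvalue distribution converges, that $\Lambda-K\succeq0$, and that the distribution of the $1-q_i^*(z)$ converges to that of $(\Lambda-K+z)^{-1}_{oo}$. It remains to prove
\begin{equation}
\lim_{z\downarrow0}(\Lambda-K+z)^{-1}_{oo}=u_o .
\label{green}
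\end{equation}

The left side is the supremum of $2f_o-\langle f,(\Lambda-K)f\rangle$ over finitely supported $f$. It is thus the increasing limit of the diagonal entries of the inverses of the restrictions of $\Lambda-K$ to finite subtrees. Eliminating sites from the leaves inwards, with Eq.~\eqref{defs}, gives these entries as $u_o/(1+\sum_l\rho_{ol}^2\tilde\sigma_{l\to o})$, where
\[
\sigma_{i\to j}=\sum_{l\ne j}\rho_{il}^2\tilde\sigma_{l\to i},\qquad\tilde\sigma_{l\to i}=\frac{\sigma_{l\to i}}{1+(1-\rho_{il}^2)\sigma_{l\to i}},
\]
and $\sigma=\infty$ outside the subtree. The $\sigma_{i\to j}$ decrease to a solution bounded by $\kappa_i$, and we must show that it vanishes.

For $T\ge T_c$, $\rho_{il}=r(K_{il})$ is independent of $\sigma_{l\to i}$. Then $\E\sigma<(1+\tau)\E\sigma$ unless $\sigma=0$, so $\sigma=0$.

For $T<T_c$, Eq.~\eqref{w} with $\varepsilon=0$ gives
\[
\sum_j\rho_{ij}^2w_{j\to i}\sigma_{i\to j}=\sum_l\rho_{il}^2w_{i\to l}\tilde\sigma_{l\to i}.
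\]
Averaging, and exchanging the two ends of a bond on the right, yields $\E[\rho_{ij}^2w_{j\to i}(\sigma_{i\to j}-\tilde\sigma_{i\to j})]=0$. Since $w>0$, again $\sigma=0$.
\end{proof}

\subsection{Temperature dependence of the spectrum}

Let $\mu_T$ be the limiting eigenvalue distribution of $T\Lambda^*-\mathbf J$, which exists by the preceding proof.

\begin{theorem}\label{stuck}
If $|J_{ij}|=J/\sqrt k$ is constant, then $T_c=J(1-1/k)$. For $T\le T_c$ one has $q_i=1-T/T_c$ and $T\lambda_i=2J$, so that $\mu_T$ does not depend on $T$. If $|J_{ij}|$ is not almost surely constant, then $\mu_{T_1}\ne\mu_{T_2}$ whenever $T_1\ne T_2$.
\end{theorem}

\begin{proof}
For constant modulus $u$ and $w$ are constants. Below $T_c$ we have $w>0$, so Eq.~\eqref{w} forces $k\rho^2=1$. At $T_c$ this holds with $u=1$. It means $Ku=\sqrt k/(k-1)$, and the stated values follow from Eq.~\eqref{defs}. They are those of the spherical model.

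Conversely, suppose that $\mu_{T_1}=\mu_{T_2}$ with $T_1\ne T_2$. Evaluate the function $\mathcal D$ of temperature $T_1$ at $(T/T_1)\Lambda^*(T)$, for $T=T_1$ and $T=T_2$. The result is
\[
\tfrac12\sum_a\big[a/T_1-1-\ln(a/T_1)\big],
\]
summed over the eigenvalues $a$ of $T\Lambda^*(T)-\mathbf J$. The summand is uniformly integrable, because the average of $1/a$ is $T$ and that of $a^2$ is bounded in probability. So the two values differ by $o(N)$. Eq.~\eqref{dual} and Theorem~\ref{exact} give $T_1\lambda_i(T_1)=T_2\lambda_i(T_2)$ almost surely on the tree.

By Eq.~\eqref{green}, $u_i/T$ is then the same at both temperatures, and so is $\rho$. Write $\mathsf H=\mathsf H(\rho^2)$. At either temperature $\mathsf HQ=0$, that is, $\mathsf H(1/u)=\mathsf H1$. The two functions $1/u$ differ by the factor $T_1/T_2\ne1$, so $\mathsf H1=\mathsf H(1/u)=0$. Explicitly,
\[
\sum_j\frac{\rho_{ij}^2}{1+\rho_{ij}^2}=1,\qquad\sum_j\frac{\rho_{ij}^2}{1-\rho_{ij}^4}\Big(\frac1{u_i}-\frac1{u_j}\Big)=0 .
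\]
Multiply the second equation by $1/u_i$, average, and symmetrize in the two ends of the bond. All terms are integrable by Lemma~\ref{local}. The result is $\E[\rho_{ij}^2(1-\rho_{ij}^4)^{-1}(1/u_i-1/u_j)^2]=0$, so $u$ is constant on the tree.

This constant is an invariant function of i.i.d.\ couplings, so it is not random. The first equation now says that $k+1$ independent copies of a strictly increasing function of $|J_{ij}|$ have a constant sum. Hence $|J_{ij}|$ is constant.
\end{proof}

\section{Conclusion}
\label{conclusion}

The cavity method for the infinite-component spin glass closes once the cavity field is replaced by a function. This function is the optimal free energy of a branch for a given squared projection of its end spin on the directions fixed at the boundary of that branch. The resulting equations give the free energy and the condensate of the Bethe lattice at every positive temperature.

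The $\pm J$ model turns out to be exceptional. Its condensate is uniform and its spectrum is stuck below $T_c$. For Gaussian bonds the amplitudes in Eq.~\eqref{amplitudes} are the same, but the condensate is inhomogeneous from the start and the spectrum changes with temperature. This does not exclude that the exponent of the spectral edge is independent of temperature, but that can no longer be inferred from a stuck spectrum.

We have not classified the smaller solutions of the closed equations. Our results concern $N\to\infty$, and they do not determine the number of condensed modes at finite $N$.

\begin{thebibliography}{99}
\bibitem{AJKT} J. R. L. de Almeida, R. C. Jones, J. M. Kosterlitz and D. J. Thouless, J. Phys. C \textbf{11}, L871 (1978).
\bibitem{Hastings} M. B. Hastings, J. Stat. Phys. \textbf{99}, 171 (2000).
\bibitem{AM} T. Aspelmeier and M. A. Moore, Phys. Rev. Lett. \textbf{92}, 077201 (2004).
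\bibitem{MP} M. M\'ezard and G. Parisi, Eur. Phys. J. B \textbf{20}, 217 (2001).
\bibitem{BA} A. Braun and T. Aspelmeier, \emph{The $m$-component spin glass on a Bethe lattice}, arXiv:cond-mat/0605465.
\bibitem{JMR} A. Javanmard, A. Montanari and F. Ricci-Tersenghi, \emph{Phase transitions in semidefinite relaxations}, arXiv:1511.08769.
\bibitem{MS} A. Montanari and S. Sen, \emph{Semidefinite programs on sparse random graphs and their application to community detection}, Proc. STOC 2016.
\bibitem{MOSW} A. Musipatla, R. O'Donnell, T. Schramm and X. Wu, \emph{The SDP value of random 2CSPs}, arXiv:2108.01038.
\bibitem{FM} Z. Fan and A. Montanari, \emph{How well do local algorithms solve semidefinite programs?}, arXiv:1610.05350.
\bibitem{Topkis} D. M. Topkis, Oper. Res. \textbf{26}, 305 (1978).
\bibitem{WF} Y. Watanabe and K. Fukumizu, \emph{Graph zeta function in the Bethe free energy and loopy belief propagation}, Adv. Neural Inf. Process. Syst. \textbf{22} (2009).
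\bibitem{AHL} N. Alon, S. Hoory and N. Linial, Graphs Combin. \textbf{18}, 53 (2002).
\bibitem{MOP} S. Mohanty, R. O'Donnell and P. Paredes, \emph{Explicit near-Ramanujan graphs of every degree}, arXiv:1909.06988.
\bibitem{KP} J.-P. Kahane and J. Peyri\`ere, Adv. Math. \textbf{22}, 131 (1976).
\bibitem{RS} M. Reed and B. Simon, \emph{Methods of Modern Mathematical Physics I}, Theorem VIII.25.
\bibitem{BL} C. Bordenave and M. Lelarge, Random Struct. Algorithms \textbf{37}, 332 (2010).
\end{thebibliography}
\end{document}
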